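# Self-Normalising Random Walk Kernels and Learning Curves on Irregular Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the behaviour of $p$-step random walk kernels on regular graphs can be kept when degrees vary. We let the graph size diverge first, and then $p$. For the standard kernel we prove an exponential gap between the two usual normalisations. On supercritical irregular random graphs, a globally normalised Gaussian process needs exponentially many examples per vertex, in $p$, before its error on a locally normalised teacher falls appreciably below the fraction of vertices in the giant component. For bounded degrees of at least three we then construct a diagonal potential, independent of $p$, that makes the prior variances asymptotically equal. It is unique among bounded potentials, up to a constant. With this potential the kernel has an explicit limiting shape, and the master learning curve that Urry and Sollich predicted for regular graphs becomes exact for every such degree distribution and both normalisations. Finally, its scale of $p^{-3/2}$ examples per vertex is optimal: on a tree with such degrees, no random walk kernel with bounded, non-degenerate weights learns faster while keeping its prior variances within a bounded ratio.

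## 1. Introduction

*Gaussian processes* (GPs) on a graph predict a function on the vertices from noisy values at some of them. A standard prior covariance is the *random walk kernel* $(I-L/a)^p$ of Smola and Kondor (2003), where $L$ is the normalised Laplacian and $p$ sets the lengthscale. Performance is measured by the *learning curve*, the mean squared error as a function of the number $\nu$ of examples per vertex.

Urry and Sollich (2013) found three features of this kernel on large random regular graphs. It approaches a non-trivial shape for large $p$. A single global factor normalises its variance at essentially every vertex. Within the eigenvalue approximation of Sollich (1999), its learning curves collapse onto a master curve in $\nu p^{3/2}$. On irregular graphs they observed widely spread prior variances and proposed normalising each vertex separately. Their simulations showed that the two normalisations give different models. We ask how large this difference is, and whether a better kernel can retain all three features.

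Earlier work gives reason to doubt that one can. Return probabilities with a factor $p^{-3/2}$ are known on homogeneous trees (Lalley, 1993) and for trees with finitely many cone types (Nagnibeda and Woess, 2002). Under disorder the spectral edge is usually governed by rare regions, which produce Lifshitz tails (Bapst and Semerjian, 2011; Heydenreich et al., 2026) and attract random walk bridges (Rosenberg, 2019).

Diagonal corrections also have precedents. Archakov and Hansen (2021) show that one can give a matrix exponential a unit diagonal by adjusting the diagonal of the exponent, although the adjustment changes with the lengthscale. Our potential is a tree analogue of the correcting vector in the semidefinite relaxation of maximum cut (Delorme and Poljak, 1993; Musipatla et al., 2021). The function we maximise, evaluated at harmonic measure, is the lower bound of Fan and Montanari (2017) for a relaxation of this kind. These works do not address the large-$p$ kernel or its learning curve.

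In Section 2 we construct the potential and find the limiting kernel by the cavity method. Section 3 shows that the construction is unique and its exponent unavoidable. Section 4 derives the learning curve. Section 5 returns to the standard kernel and bounds the cost of using the wrong normalisation, and Section 6 lists what remains open.

### 1.1 Main Results

There are three results, all with the large graph limit taken before $p\to\infty$.

- For any degree distribution on $\{3,\dots,\Delta\}$, a single concave maximisation gives a potential that restores all three features of the regular case (Theorems 2 and 5).
- No other bounded potential equalises the variances, apart from constant shifts (Theorem 3). For such degrees and bounded, non-degenerate weights, merely keeping the variances comparable forces the exponent $3/2$ (Theorem 4).
- For the standard kernel, on any irregular ensemble with degrees at least two, a globally normalised student learns almost nothing about a locally normalised teacher from $e^{cp}$ examples per vertex. The matched student has vanishing error at every fixed $\nu>0$. Theorem 6 gives this, together with a version covering Erdős–Rényi and power law graphs.

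## 2. The Random Walk Kernel with a Potential

Let $J_{ij}=J_{ji}$ be positive on the edges of a graph and zero elsewhere, and let $\mu_i$ be a real potential. We consider
$$H=\operatorname{diag}(\mu)-J,\qquad \hat C=(I-H/a)^p. \tag{1}$$
The standard kernel has $J_{ij}=(d_id_j)^{-1/2}$ and $\mu_i=1$, so that $H=L$. The *globally normalised* kernel is $C=\hat C/\kappa$, where $\kappa$ is the average of the $\hat C_{ii}$. The *locally normalised* kernel is $R_{ij}=\hat C_{ij}/(\hat C_{ii}\hat C_{jj})^{1/2}$.

### 2.1 The Limiting Tree

Our graphs are uniform among simple graphs with $V$ vertices and given degrees. The degree distribution converges, with its first two moments, to $q(d)$. Such graphs converge locally in probability to a Galton–Watson tree $(T,o)$. Its root has degree law $q$, and its other vertices have degree law proportional to $d\,q(d)$ (van der Hofstad, 2024). On $T$ we set $\kappa=\mathbb E\hat C_{oo}$.

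Functions on $T$ are always taken to be equivariant under isomorphisms. We use two standard facts.

First, the mass transport principle states that $\mathbb E\sum_jF(o,j)=\mathbb E\sum_jF(j,o)$ for $F\ge0$ (Aldous and Lyons, 2007). Hence $X\mapsto\mathbb EX_{oo}$ is a trace, and the norm $\|X\|_2^2=\mathbb E\sum_jX_{jo}^2$ satisfies
$$\|X^{\mathrm T}\|_2=\|X\|_2,\qquad \|YX\|_2\le\|Y\|\,\|X\|_2 .$$
Here $\|Y\|$ is the essential supremum of the operator norm.

Second, when all degrees are at least three, $T$ is ergodic: a function that does not depend on the root is almost surely constant (Lyons et al., 1995).

Suppose that $I-H/a\succeq0$, and put $\lambda_0=\inf\operatorname{spec}H$. The matrix $I-H/a$ has non-negative entries and the tree is connected, so $\lim\hat C_{ii}^{1/p}$ does not depend on $i$. The spectral measure at every vertex therefore extends down to $\lambda_0$, and
$$\hat C_{ii}^{1/p}\to1-\lambda_0/a,\qquad (H\hat C)_{ii}/\hat C_{ii}\to\lambda_0. \tag{2}$$

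For an edge $ij$, let $T_{ij}$ be the branch containing $j$ once the edge is removed. If $H\succeq0$ and $z>0$, put $G(z)=(H+z)^{-1}$ and
$$\gamma_{ij}(z)=G_{ij}(z)/G_{ii}(z)=J_{ij}\big[(H|_{T_{ij}}+z)^{-1}\big]_{jj}>0 .$$
Schur complements give the cavity equations
$$\frac{J_{ij}}{\gamma_{ij}(z)}=\mu_j+z-\sum_{k\sim j,\,k\ne i}J_{jk}\gamma_{jk}(z),\qquad \frac1{G_{ii}(z)}=\mu_i+z-\sum_{j\sim i}J_{ij}\gamma_{ij}(z). \tag{3}$$
Along a path $i_0,\dots,i_l$ they also give
$$G_{i_0i_l}(z)=G_{i_0i_0}(z)\prod_{k=1}^l\gamma_{i_{k-1}i_k}(z). \tag{4}$$

### 2.2 Choosing the Potential

**Assumption A.** All degrees lie in $\{3,\dots,\Delta\}$, and $J_{ij}>0$ is determined by a neighbourhood of the edge of fixed radius.

This includes the standard weights. We write $X\asymp Y$ when $X/Y$ lies between two positive constants.

On the finite graph, let each vertex share out a unit weight among its edges, so that $w_{ij}\ge0$ and $\sum_{j\sim i}w_{ij}=1$. Choose $w$ to maximise the concave function
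$$\sum_{\text{edges }ij}J_{ij}\,\phi(w_{ij},w_{ji}),\qquad \phi(x,y)=\sqrt{x(1-y)}+\sqrt{y(1-x)} .$$
Our potential is
$$\mu_i=\sum_{j\sim i}J_{ij}\,\phi(w_{ij},w_{ji}). \tag{5}$$
We fix any $a$ strictly above a uniform bound on $\|H\|$; for example, $a>2\Delta\max J$ will do.

**Lemma 1.** *Under Assumption A the maximiser is unique, and there are numbers $m_i$ such that*
$$m_i\sqrt{w_{ij}(1-w_{ij})}=J_{ij}s_{ij},\qquad s_{ij}=\sqrt{(1-w_{ij})(1-w_{ji})}-\sqrt{w_{ij}w_{ji}}. \tag{6}$$
*The quantities $m_i$, $s_{ij}$, $w_{ij}$ and $1-w_{ij}$ are all $\asymp1$, uniformly in the graph. The graph marked by $w$ converges locally in probability to $T$, marked by a function of $T$ with the same properties.*

The proof is in Appendix A. Define
$$\gamma_{ij}=\sqrt{\frac{w_{ji}}{1-w_{ij}}},\qquad \omega_{ij}=m_i^2w_{ij}(1-w_{ij}),\qquad \alpha_{ij}=\frac{w_{ji}}{\omega_{ij}},\qquad \beta_{ij}=\frac{m_i^2w_{ij}}{J_{ij}\gamma_{ij}} .$$
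All four are $\asymp1$. Equation (6) shows that $\omega_{ij}=\omega_{ji}$ and that $m_i=J_{ij}(\gamma_{ji}^{-1}-\gamma_{ij})$. Since $\phi(w_{ij},w_{ji})=w_{ij}/\gamma_{ji}+(1-w_{ij})\gamma_{ij}$, it follows that
$$\mu_i=m_i+\sum_{j\sim i}J_{ij}\gamma_{ij},\qquad \frac{J_{ij}}{\gamma_{ij}}=\mu_j-\sum_{k\sim j,\,k\neq i}J_{jk}\gamma_{jk}. \tag{7}$$
Thus $\gamma$ solves the cavity equations at $z=0$.

### 2.3 The Kernel for Large $p$: Cavity Method

Put
$$F(t)=\int_0^\infty\frac{\sqrt\xi\,\mathrm d\xi}{e^\xi+t},\qquad r=\frac1\pi\Big(\mathbb E\sum_{j\sim o}\omega_{oj}\beta_{oj}\Big)^{-1/2},\qquad c_p=rF(0)\Big(\frac ap\Big)^{3/2}.$$

**Theorem 2.** *Under Assumption A and with the potential (5), the kernel on $T$ satisfies $\hat C_{ii}\asymp p^{-3/2}$, uniformly in $i$ and $p\ge1$. For fixed $l$ and all paths $o=i_0,\dots,i_l$, as $p\to\infty$,*
$$\frac{\hat C_{i_0i_l}}{c_p}\to\Big[1+\frac1{m_o}\sum_{k=1}^l\beta_{i_{k-1}i_k}\Big]\prod_{k=1}^l\gamma_{i_{k-1}i_k}\quad\text{in probability}. \tag{8}$$
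*In particular $\kappa/c_p\to1$ and $\mathbb E(C_{oo}-1)^2\to0$.*

For a concrete example, take the $d$-regular tree with $J=1/d$. Then $w=1/d$, $\gamma=(d-1)^{-1/2}$ and $\beta/m=(d-2)/d$. The potential is constant, so (1) is a multiple of a standard kernel. Equation (8) becomes $[1+l(d-2)/d](d-1)^{-l/2}$, and $r=(d-1)^{1/4}d^{5/2}/(\pi(d-2)^2)$. These are the shape and the constant found by Urry and Sollich.

**Proof.** *Step 1: positivity.* Direct the edges away from any vertex $v$. By (7),
$$\langle f,Hf\rangle=m_vf_v^2+\sum_{i\to j}\frac{J_{ij}}{\gamma_{ij}}(f_j-\gamma_{ij}f_i)^2 .$$
So $H\succeq0$. Taking $v=i$ and $f$ supported in $T_{ij}$ gives $\langle f,Hf\rangle\ge J_{ij}f_j^2/\gamma_{ij}$, and hence $\gamma_{ij}(z)\le\gamma_{ij}$. We may therefore write
$$\gamma_{ij}(z)=\gamma_{ij}\big(1-\sqrt z\,\beta_{ij}u_{ij}\big),\qquad 0\le u_{ij}<\frac1{\sqrt z\,\beta_{ij}}. \tag{9}$$

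*Step 2: a Markov chain.* Subtract (7) from (3), and divide by $\sqrt z$ times $J_{ij}\beta_{ij}/\gamma_{ij}=m_j^2(1-w_{ji})$. The result is
$$\frac{u}{1-\sqrt z\,\beta u}=\mathsf Pu+\sqrt z\,\alpha,\qquad (\mathsf Pu)_{ij}=\sum_{k\sim j,\,k\ne i}\frac{w_{jk}}{1-w_{ji}}\,u_{jk}.$$
Here $\mathsf P$ is the transition operator of a non-backtracking chain on directed edges.

The left side is at least $u+\sqrt z\beta u^2$. Taking suprema gives $(\sup u)^2\le\sup\alpha/\inf\beta$. Therefore, uniformly as $z\to0$,
$$u-\mathsf Pu=\sqrt z\,(\alpha-\beta u^2)+O(z). \tag{10}$$
Evaluating (10) on edges where $u$ approaches its infimum gives $(\inf u)^2\ge\inf\alpha/\sup\beta-O(\sqrt z)$. So $u\asymp1$ for small $z$.

The weights $\omega$ are stationary for $\mathsf P$. Indeed, their symmetry gives
$$\sum_{i\sim j,\,i\ne k}\omega_{ij}\frac{w_{jk}}{1-w_{ji}}=m_j^2w_{jk}\sum_{i\sim j,\,i\ne k}w_{ji}=\omega_{jk}.$$
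By mass transport, the law
$$\langle X\rangle=\frac{\mathbb E\sum_j\omega_{oj}X_{oj}}{\mathbb E\sum_j\omega_{oj}}$$
is stationary for the chain $e_0,e_1,\dots$, viewed as a chain on trees with a distinguished directed edge.

This chain is ergodic. By stationarity, a bounded $\mathsf P$-invariant function is almost surely unchanged by every non-backtracking step. At a vertex of degree at least three, such steps connect all incoming and outgoing edges. The function therefore depends only on the unrooted tree, and so is constant.

*Step 3: $u$ becomes constant.* Let $u_*=(\langle\alpha\rangle/\langle\beta\rangle)^{1/2}$. Since $\mathbb E\sum_j\omega_{oj}\alpha_{oj}=\mathbb E\sum_jw_{jo}=1$, we have $u_*=\pi r$. Stationarity gives
$$\big\langle(u-u_*)(u-\mathsf Pu)\big\rangle=\tfrac12\,\mathbb E\big(u(e_1)-u(e_0)\big)^2 .$$
Together with (10), this has two consequences:
$$\mathbb E|u(e_k)-u(e_0)|=O(kz^{1/4}),\qquad \big\langle(u-u_*)(\alpha-\beta u^2)\big\rangle\ge-O(\sqrt z).$$
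Evaluate the second expression at $e_k$, replace $u(e_k)$ by $u(e_0)$, and average over $k<n$. The replacement costs $O(nz^{1/4})$. The averages of $\alpha(e_k)$ and $\beta(e_k)$ do not depend on $z$, and converge in $L^1$ to $\langle\alpha\rangle$ and $\langle\beta\rangle$. Letting $z\to0$ and then $n\to\infty$ gives
$$\limsup_{z\to0}\ \langle\beta\rangle\big\langle(u-u_*)^2(u+u_*)\big\rangle\le0 .$$
Thus $u\to\pi r$ in probability. By mass transport this holds on all edges within any fixed distance of $o$.

*Step 4: the kernel.* By (3), (7) and (9),
$$G_{ii}(z)^{-1}=m_i+z+\sqrt z\,m_i^2\sum_jw_{ij}u_{ij}.$$
Writing $G(0)$ for the entrywise limit, we get $G_{ii}(0)=1/m_i$ and
$$G_{ii}(0)-G_{ii}(z)=\sqrt z\sum_jw_{ij}u_{ij}+O(z). \tag{11}$$
This is $\asymp\sqrt z$, so the Tauberian Lemma 8(i) of Appendix B gives the uniform bounds.

By (4), (9) and (11), the ratio $[G_{i_0i_l}(0)-G_{i_0i_l}(z)]/(\pi r\sqrt z)$ converges in probability to the right side of (8). Apply Lemma 8(ii), along almost surely convergent subsequences, to the spectral measures of the vectors $\delta_{i_0}\pm\delta_{i_l}$. Polarisation gives (8). The last two claims follow by bounded convergence. ∎

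Two by-products will be needed in Section 4. If $h/c_p\to t$, then Lemma 8(ii) gives
$$\big[C(I+hC)^{-1}\big]_{oo}\to F(t)/F(0)\quad\text{in probability}. \tag{12}$$
Also $\gamma_{ij}\gamma_{ji}\le1-s_{ij}\le\vartheta^2$ for a constant $\vartheta<1$. Multiplying (4) by its reversal shows that $G_{ij}(0)=O(\vartheta^l)$ at distance $l$. Each factor in (4) has relative change $O(\sqrt z)$, so
$$0\le G_{ij}(0)-G_{ij}(z)=O\big(\sqrt z\,(1+l)\vartheta^l\big). \tag{13}$$

## 3. Limits on Other Choices of Kernel

One might hope that another potential would also equalise the variances, or would give faster learning. We rule out each possibility in turn.

### 3.1 Uniqueness of the Potential

**Theorem 3.** *Under Assumption A, let $\mu'$ be a bounded potential on $T$. Let $\hat C'=(I-H'/a')^p$, where $H'=\operatorname{diag}(\mu')-J$ and $a'>\|H'\|$. If $\hat C'_{oo}/c'_p\to1$ in probability for some constants $c'_p$, then $\mu'$ differs from (5) by a constant.*

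**Proof.** By ergodicity, $\lambda_0=\inf\operatorname{spec}H'$ is deterministic. Put $\zeta=\mu'-\lambda_0-\mu$, so that $H+\zeta\succeq0$.

The ratios $\hat C'_{jj}/\hat C'_{oo}$ for $j\sim o$ tend to one in probability. So (2) gives $\mathbb E\sum_jJ_{oj}R'_{oj}\to\mathbb E\mu'_o-\lambda_0$, where $R'$ is the local normalisation of $\hat C'$. The trace of a product of two positive operators is non-negative, and therefore
$$0\le\mathbb E(HR')_{oo}\to-\mathbb E\zeta_o .$$

Now use the kernel $C$ of Theorem 2. By (2) and bounded convergence, $\mathbb E(HC)_{oo}\to0$. Hence
$$0\le\mathbb E\big((H+\zeta)C\big)_{oo}\to\mathbb E\zeta_o\le0 .$$
For $X\succeq0$ we have $\|XC^{1/2}\|_2^2\le\|X\|\,\mathbb E(XC)_{oo}$. Applying this to $H$ and to $H+\zeta$ gives $\|\zeta C^{1/2}\|_2\to0$. This says that $\mathbb E\zeta_o^2C_{oo}\to0$, so $\zeta=0$. ∎

### 3.2 A Lower Bound on the Number of Examples

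The next result uses no randomness in the graph, and asks only that the variances be comparable. The differential inequality in its proof follows an idea of Gouëzel and Lalley (2013) for random walks on groups. Here comparability takes the place of symmetry.

**Theorem 4.** *Take any tree with degrees in $\{3,\dots,\Delta\}$, weights $J_{ij}\asymp1$, a bounded potential and $a>\|H\|$. Suppose that $\hat C_{ii}\le M\hat C_{jj}$ for all $i$, $j$ and $p$. Then, uniformly in $i$ and $p\geq1$,*
$$\hat C_{ii}\asymp p^{-3/2}\|\hat C\| .$$
*Let $C$ be a multiple of $\hat C$ with $C_{ii}\asymp1$. If each vertex receives on average $\nu$ examples with noise variance $\sigma^2$, then the mean posterior variance at $i$ is at least $C_{ii}-O(\nu p^{3/2}/\sigma^2)$.*

**Proof.** Shifting $H$ and $a$ by the same constant only rescales $\hat C$, so assume that $\inf\operatorname{spec}H=0$. Take $z\le1$ and omit it from the notation. Positivity of the left sides in (3) shows that $\gamma_{ij}\asymp1$ and that $G_{ii}$ is bounded below.

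Both $G$ and $G^2$ are positive combinations of powers of $I-H/a$. Hence $G_{ii}$ and $\psi_i=(G^2)_{ii}$ vary between vertices by at most a factor $M$. Fix a vertex $o$ and write $\psi=\psi_o$. With primes denoting $z$-derivatives, let
$$n_{ij}=-J_{ij}\gamma_{ij}'=\sum_{y\in T_{ij}}\Big(\frac{G_{iy}}{G_{ii}}\Big)^2=\gamma_{ij}^2\Big(1+\sum_{k\sim j,\,k\ne i}n_{jk}\Big). \tag{14}$$

*Step 1: every branch carries a fixed share of $\psi$.* We have $n_{ij}\le\psi_i/G_{ii}^2\le M^3(1/G_{oo})'$, and the last function is integrable at zero. So there is a $z_0$ such that $\gamma_{ij}(z)\le1.1\,\gamma_{ij}(z_0)$ on all edges for all $z\le z_0$.

For such $z$, the vertices at distance $l$ contribute $O(1.21^l)$ to the first sum in (14). There are at least $2^{l-1}$ of them. For a large fixed $l$, every branch $T_{ij}$ therefore contains a vertex $x$ at distance $l$ from $i$ with $(G_{ix}/G_{ii})^2\le1/(2M)$.

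By (4), $G_{xy}=G_{ix}G_{iy}/G_{ii}$ for $y\notin T_{ij}$, and $G_{xy}=O(G_{iy})$ for all $y$. Hence
$$\frac{\psi_i}M\le\psi_x\le\frac{\psi_i}{2M}+O(1)\sum_{y\in T_{ij}}G_{iy}^2 .$$
It follows that $\sum_{y\in T_{ij}}G_{iy}^2\asymp\psi$.

The product of $\gamma_{uv}\gamma_{vu}$ over the edges $uv$ between $i$ and $x$ equals $G_{ix}^2/(G_{ii}G_{xx})\le1/2$. So one factor is at most $2^{-1/l}$. By (3), $1/G_{uu}=J_{uv}(1-\gamma_{uv}\gamma_{vu})/\gamma_{vu}$, and so $G_{uu}=O(1)$ on that edge. Comparability gives $G_{ii}\asymp1$ everywhere.

*Step 2: a differential inequality.* If $v$ is the median of the three vertices $o,x,y$, then
$$G_{ox}G_{xy}G_{yo}=G_{ov}^2G_{vx}^2G_{vy}^2/G_{vv}^3 .$$
Summing freely over $v,x,y$ gives $(G^3)_{oo}=O(\psi^3)$. Restricting $x$ and $y$ to two different branches at $v$ that avoid $o$ gives the matching lower bound, by Step 1. Thus $-\psi'=2(G^3)_{oo}\asymp\psi^3$, that is,
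$$\psi(z)^{-2}-\psi(0+)^{-2}\asymp z .$$

*Step 3: $\psi$ diverges.* Suppose that $\psi(0+)<\infty$. Then (3) and (14) hold at $z=0$ with bounded $n_{ij}$. For small $t>0$, the numbers $\Sigma_{ij}=J_{ij}\gamma_{ij}+tn_{ij}$ satisfy
$$\frac{J_{ij}^2}{\Sigma_{ij}}+\sum_{k\sim j,\,k\ne i}\Sigma_{jk}=\mu_j-t+O(t^2).$$
Direct the edges away from a fixed end of the tree, and sum the inequalities $2J_{ij}f_if_j\le\Sigma_{ij}f_i^2+J_{ij}^2f_j^2/\Sigma_{ij}$ over $i\to j$. This gives $H\succeq t/2$, a contradiction.

Therefore $\psi\asymp z^{-1/2}$ and $G_{ii}(0)-G_{ii}(z)\asymp\sqrt z$. Lemma 8(i) proves the first claim.

For the second, $\Gamma_j$ examples at each vertex $j$ reduce the variance at $i$ by at most $\sigma^{-2}\sum_j\Gamma_jC_{ij}^2$. The mean of this is at most $\nu\sigma^{-2}\|C\|C_{ii}$, and $\|C\|\asymp p^{3/2}$. ∎

## 4. Exact Learning Curves for Large $p$

A teacher function $g$ is drawn from a zero mean GP. It is observed at $N$ independent uniform vertices, with Gaussian noise of variance $\sigma^2$, and $N/V\to\nu$. The student predicts with the posterior mean $\bar f$ under its own kernel. The generalisation error is $\epsilon=V^{-1}\mathbb E\|g-\bar f\|^2$.

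**Theorem 5.** *Under Assumption A, use the potential (5). Fix $x,\sigma>0$ and let $\nu=xc_p$. Let teacher and student each use either normalisation. In all four cases $\lim_{p\to\infty}\lim_{V\to\infty}\epsilon$ is the unique solution $\epsilon_*\in[0,1]$ of*
$$\epsilon_*=F\Big(\frac{x}{\epsilon_*+\sigma^2}\Big)\Big/F(0). \tag{15}$$

Equation (15) is the master curve of Urry and Sollich. The degree distribution enters only through the constant $r$ in $c_p$. The proof follows the resolvent method of random matrix theory (see, for example, Hachem et al., 2007), with (13) supplying the concentration it needs.

**Proof.** A solution of (15) exists by continuity. We show that any solution is the limit, which also proves uniqueness.

*Step 1: passing to the tree.* Let $\Gamma$ be the diagonal matrix of example counts, $S$ its support, and $\bar y$ the vector of mean outputs at the vertices of $S$. A student with kernel $C^{\mathrm s}$ predicts
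$$\bar f=C^{\mathrm s}_{\cdot S}\big(C^{\mathrm s}_{SS}+\sigma^2\Gamma^{-1}\big)^{-1}\bar y. \tag{16}$$
For fixed $p$, the inverted matrix has spectrum in a fixed compact subset of $(0,\infty)$. Its inverse is thus a uniform limit of polynomials in it. By Lemma 1, $\epsilon$ converges to the error at the root of $T$, with independent Poisson($\nu$) counts. On $T$, Theorem 2 gives $C_{ii}\asymp1$ and $\nu\|C\|=O(1)$.

We treat the two matched cases together. Take the prior $C$, and let the noise variance at $j$ be $\sigma_j^2$, equal either to $\sigma^2$ or to $\sigma^2C_{jj}$. Dividing function values by $C_{jj}^{1/2}$ turns the second choice into the locally normalised problem. Since $C_{oo}\to1$, it suffices to show that the mean posterior variance tends to $\epsilon_*$.

For bounded diagonal $D\succeq0$ put $K[D]=(C^{-1}+D)^{-1}$. Then
$$K[D]-K[D']=K[D](D'-D)K[D'],\qquad K[D]\,D\,K[D]\preceq K[D]\preceq C. \tag{17}$$
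Fix the tree, and at first keep only the examples in a finite set $B$. Let $K$ be the posterior covariance, let $v_i=K_{ii}$, and let $\bar v_i$ be its mean over the counts. Note that $\sum_jK_{ij}^2\le\|C\|C_{ii}=O(1/\nu)$, and that the same holds for any $K[D]$.

*Step 2: the posterior variances concentrate.* We claim that for each $\eta>0$ the number $n$ of vertices $j$ with $|K_{ij}|>\eta$ is at most some $n(\eta)$, uniformly for large $p$.

Let the vector $s$ hold the signs of $K_{ij}$ at these vertices and vanish elsewhere. Cauchy–Schwarz gives $n^2\eta^2\le C_{ii}\langle s,Cs\rangle$. Put $z=a/p$ and use $e^{-\xi}=O(1/(\xi(1+\xi)))$ in the spectral integral. By (13),
$$\langle s,Cs\rangle=O(z^{-1/2})\big\langle s,(G(0)-G(z))s\big\rangle=O\Big(n\Delta^{k+1}+n^2\sup_{l>k}(1+l)\vartheta^l\Big)$$
for every $k$. A large fixed $k$ proves the claim.

An extra example at $j$ lowers $v_i$ by $K_{ij}^2/(\sigma_j^2+v_j)$. The Poincaré inequality for Poisson variables therefore gives
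$$\operatorname{Var}v_i=O(\nu)\,\mathbb E\sum_jK_{ij}^4=O\big(\eta^2+\nu\,n(\eta)\big).$$
Since $\nu\to0$, these variances tend to zero uniformly in $i$, $B$ and the tree.

*Step 3: a self-consistency equation.* Put $D_j=\nu/(\sigma_j^2+\bar v_j)$ on $B$, and zero elsewhere. An extra example at $j$ multiplies $K_{ji}$ by $\sigma_j^2/(\sigma_j^2+v_j)$. We combine this with (17) and the Poisson identity $\mathbb E[\Gamma_jX(\Gamma_j)]=\nu\,\mathbb EX(\Gamma_j+1)$ to get
$$K[D]_{ii}-\bar v_i=\nu\sum_{j\in B}K[D]_{ij}\,\mathbb E\Big[\Big(\frac1{\sigma_j^2+v_j}-\frac1{\sigma_j^2+\bar v_j}\Big)K_{ji}\Big].$$
By Cauchy–Schwarz this is $O(\sup_j(\operatorname{Var}v_j)^{1/2})$.

Now let $B$ increase to $T$. The $\bar v_j$ converge monotonically and $K[D]$ converges strongly. So with all examples present we still have $K[D]_{ii}=\bar v_i+o(1)$, uniformly.

*Step 4: the solution is uniform.* Put $t=\sigma^2+\epsilon_*$, $t_j=\sigma_j^2+\bar v_j$ and $h=\nu/t$. By (12) and (15), $K[h]_{oo}\to\epsilon_*$ in probability.

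The bounded variables $\xi_j=(t-t_j)/\sqrt{tt_j}$ satisfy $D_j-h=\sqrt{hD_j}\,\xi_j$. By (17) and Cauchy–Schwarz,
$$\big(K[h]_{oo}-K[D]_{oo}\big)^2\le K[D]_{oo}\sum_jhK[h]_{oj}^2\,\xi_j^2 .$$
The left side is $tt_o\xi_o^2+o(1)$ in $L^1$, and $K[D]_{oo}\le t_o$ for large $p$. Divide by $t_o$ and average over trees. Mass transport and (17) give
$$t\,\mathbb E\xi_o^2\le\mathbb E\big[\xi_o^2K[h]_{oo}\big]+o(1)=\epsilon_*\,\mathbb E\xi_o^2+o(1).$$
As $t-\epsilon_*=\sigma^2>0$, we conclude that $\mathbb E\xi_o^2\to0$. Hence $\mathbb E\bar v_o\to\epsilon_*$.

*Step 5: mismatch.* Couple the two teachers as $g_i$ and $g_i/\sqrt{C_{ii}}$. Their difference has mean square $\mathbb E(1-\sqrt{C_{oo}})^2\to0$.

Write (16) as $\bar f=W\Gamma^{1/2}\bar y$, and put $Z=C^{\mathrm s}_{SS}+\sigma^2\Gamma^{-1}$. Then
$$W^{\mathrm T}W\preceq\|C^{\mathrm s}\|\,\Gamma^{-1/2}Z^{-1}\Gamma^{-1/2}\preceq\|C^{\mathrm s}\|/\sigma^2 .$$
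Exchanging the teachers therefore changes $\sqrt\epsilon$ by at most
$$\big(1+\sqrt{\nu\|C^{\mathrm s}\|}/\sigma\big)\big(\mathbb E(1-\sqrt{C_{oo}})^2\big)^{1/2}.$$
This tends to zero, because $\nu\|C^{\mathrm s}\|=O(1)$ for both students. ∎

## 5. A Quantitative Comparison of the Two Normalisations for the Standard Kernel

Without the potential the picture is very different. We now drop Assumption A and take $H=L$ and $a\ge2$, with $L_{ii}=1$ at isolated vertices. Only local convergence to $T$ is used, so Erdős–Rényi and power law generalised random graphs are included.

**Theorem 6.** *Suppose that $\sum_dd(d-2)q(d)>0$ and that $q$ gives positive weight to at least two non-zero degrees. Let $\theta>0$ be the probability that $T$ is infinite.*

1. *Under global normalisation, $C_{oo}\to0$ in probability as $p\to\infty$, on the event that $T$ is infinite.*
2. *For each $\eta>0$ there are $c>0$ and $p_0$ with the following property. Let the student be globally normalised with $p\ge p_0$, and let the teacher be locally normalised with any number of steps. If $\nu(1+\sigma^{-2})\le e^{cp}$, then $\liminf_{V\to\infty}\epsilon\ge\theta-\eta$.*
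3. *If teacher and student use the same locally normalised kernel, then $\limsup_{p\to\infty}\limsup_{V\to\infty}\epsilon\le1-\theta$ for all fixed $\nu,\sigma>0$.*

When all degrees are at least two we have $\theta=1$. The matched error then tends to zero, while the mismatched student does essentially no better than predicting zero. Neither isolated vertices nor dangling ends are needed: any positive fraction of vertices of degree four in an otherwise cubic graph is enough.

It is known that smooth students learn rough teachers slowly (Sollich, 2002). The point here is that local normalisation alone makes the teacher rough, because the lowest modes of $L$ avoid almost all of the tree.

Let $d_0$ be the least non-zero degree. Put $\lambda_-=1-2\sqrt{d_0-1}/d_0$ if $d_0\ge3$, and $\lambda_-=0$ otherwise. Let $\Pi_\delta$ be the spectral projection of $L$ onto $[0,\lambda_-+\delta]$.

**Lemma 7.** *Under the hypotheses of Theorem 6, $\inf\operatorname{spec}L=\lambda_-$ almost surely when $T$ is infinite. For each $\eta>0$ there are $\delta>0$ and an equivariant vertex set $B$, empty on finite trees, with $\mathbb P(o\in B)\ge\theta-\eta$ and $\|1_B\Pi_\delta\|\le\eta$.*

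**Proof.** Write $f_i=\sqrt{d_i}\,h_i$ and $Q=\langle f,(L-\lambda_-)f\rangle$. We first bound $h$ on a set of vertices that we call seeds.

If $d_0\ge3$, the seeds are the vertices with $d_i>d_0$. Put $b=\sqrt{d_0-1}$ and direct the edges away from an end. Comparing coefficients gives
$$Q=\frac1b\sum_{i\to j}(bh_j-h_i)^2+\frac{d_0-2}{b\,d_0}\sum_i(d_i-d_0)h_i^2 .$$

If $d_0\le2$, then $Q=\sum_{\text{edges}}(h_i-h_j)^2$, and the seeds are the vertices with at least three infinite branches. Within the union of all two-sided infinite paths, degrees are at least two, and at least three at seeds. Counting edges in this subtree shows that any finite vertex set has at least as many boundary edges as it has seeds. Applying this to the level sets of $h^2$ gives
$$\sum_{\text{seeds}}h_i^2\le\sum_{\text{edges}}|h_i^2-h_j^2|\le\sqrt{2Q}\,\|f\| .$$

In both cases $Q\ge0$. An infinite $T$ contains arbitrarily large balls in which all degrees are $d_0$ or, if $d_0=1$, arbitrarily large finite branches. Test functions supported there show that $\inf\operatorname{spec}L=\lambda_-$.

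Let $B$ be the set of vertices joined to a seed by a path of length at most $k$ on which all degrees are at most $k$. An infinite $T$ almost surely has a seed, so $\mathbb P(o\in B)\ge\theta-\eta$ for large $k$.

For $i\in B$, follow such a path. This bounds $f_i^2$ by a constant times the sum of $h^2$ at the seed and the edge terms of $Q$ along the path. Each seed and each edge is used a bounded number of times. For a unit vector $f$ in the range of $\Pi_\delta$ we have $Q\le\delta$, and so $\|1_Bf\|^2=O_k(\sqrt\delta)$. Now take $\delta$ small. ∎

**Proof of Theorem 6.** Take $B$ and $\delta$ from the lemma, for a small $\eta$. Let $\chi$ be continuous with values in $[0,1]$, equal to one up to $\lambda_-+\delta/2$ and to zero beyond $\lambda_-+\delta$. Put
$$X=I-\chi(L),\qquad b_p=\big(1-(\lambda_-+\delta/2)/a\big)^p .$$
Then $\|X\hat CX\|\le b_p$. By (2), $b_p/\hat C_{oo}$ decays at a fixed exponential rate on infinite trees. Hence $b_p/\kappa\le e^{-2cp}$ for some $c>0$ and all large $p$.

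*Part 1.* We have
$$\big(\mathbb E[C_{oo};\,o\in B]\big)^{1/2}=\|1_BC^{1/2}\|_2\le\|1_B\chi(L)\|+\|XC^{1/2}\|\le\eta+e^{-cp},$$
and $\eta$ is arbitrary.

*Part 2.* On the finite graph, $\|g-\bar f\|\ge\|Xg\|-\|X\bar f\|$. Approximating $\chi$ by polynomials shows that $V^{-1}\mathbb E\|Xg\|^2\to\|XR^{1/2}\|_2^2$. Since $R$ has unit diagonal,
$$\|XR^{1/2}\|_2\ge\|1_BR^{1/2}\|_2-\|1_B\chi(L)\|\ge\sqrt{\theta-\eta}-\eta .$$

Let $y$ be the vector of training outputs, and let $\Phi$ hold the rows of $C^{1/2}$ at the training inputs. Then $\bar f=C^{1/2}u$ with $u=\Phi^{\mathrm T}(\Phi\Phi^{\mathrm T}+\sigma^2)^{-1}y$. So $\|u\|^2\le\|y\|^2/(4\sigma^2)$, while $\mathbb E\|y\|^2=N(1+\sigma^2)$. It follows that
$$\limsup_{V\to\infty}V^{-1}\mathbb E\|X\bar f\|^2\le\frac{b_p}{\kappa}\,\nu(1+\sigma^{-2})\le e^{-cp}.$$
Combining the two bounds and renaming $\eta$ proves the claim.

*Part 3.* Choose $k$ with $\mathbb P(k<|T|<\infty)\le\eta$. Components with at most $k$ vertices contribute at most $1-\theta+o(1)$ to the error. Let $R$ now denote the block of the kernel on the other components, and let $\epsilon'$ be their contribution.

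We use a standard information bound (see Seeger et al., 2008). An example at a vertex of posterior variance $v\le1$ increases $\log\det(I+\sigma^{-2}R^{1/2}\Gamma R^{1/2})$ by $\log(1+v/\sigma^2)$, which is at least $v\log(1+\sigma^{-2})$. The matched error decreases with $N$ and $\log\det$ is concave. So, with $t=\nu/\sigma^2$,
$$\nu\log(1+\sigma^{-2})\,\epsilon'\le V^{-1}\,\mathbb E\log\det(I+tR)+o(1).$$

Split $\hat C$ spectrally at $\lambda_-+\delta/2$, and normalise both parts by the diagonal of $\hat C$. This writes $R=R_1+R_2$ with both terms positive semidefinite. The lower part $R_1$ has trace at most $V$. Its rank is at most the trace of $\chi(L)^2$ over the block, which by Lemma 7 is asymptotically at most $3\eta V$. For the upper part, $(R_2)_{ii}\le\min(1,b_p/\hat C_{ii})$, so its trace is at most $\eta V$ in the double limit.

The right side above is therefore asymptotically at most $3\eta\log(1+t/(3\eta))+t\eta$. This tends to zero with $\eta$. ∎

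The proof of Part 2 applies to any placement of the inputs chosen independently of the teacher and the noise. In that generality the exponential order is correct for $a>2$. Indeed $C\succeq(1-2/a)^pI$, so at fixed noise the error with exactly $\nu$ examples at every vertex tends to zero once $\nu(1-2/a)^p\to\infty$.

## 6. Conclusions and Further Work

For the standard random walk kernel, irregularity in the degrees separates local from global normalisation by an exponential factor in the number of examples. For bounded degrees of at least three, one lengthscale-independent potential removes this separation, and it is the only one up to a constant. It extends both the limiting kernel and the master learning curve of the regular case. Within the class of Theorem 4, learning from fewer than order $p^{-3/2}$ examples per vertex requires giving up comparable prior variances.

Several questions remain open. The construction is not proved for degrees below three or for unbounded degrees, where the uniform bounds of Lemma 1 are no longer available. In particular, Theorems 2 to 5 do not cover Erdős–Rényi graphs. We have not determined how fast $p$ may grow with $V$. For the standard kernel we have not treated a locally normalised student with a globally normalised teacher, nor the height of the maximum that Urry and Sollich observed in mismatched learning curves.

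## Appendix A. The Optimal Weights

We prove Lemma 1. On an edge $ij$ write $x=w_{ij}$ and $y=w_{ji}$, and let $J_\pm$ be the extreme values of $J$.

*Maximisers are interior.* Suppose that $x=0$ and $y<1$. Moving weight $t$ to this edge from another edge at $i$ gains order $\sqrt t$ and loses $O(t)$. So at a maximiser, $w_{ij}=0$ implies $w_{ji}=1$.

Consider the vertices that put their whole weight on one edge. Each has at least two other neighbours, and these must put their whole weight on it. The set of such vertices is thus at least twice as large as itself, and so is empty. Hence $0<w_{ij}<1$ everywhere.

*The multipliers are positive.* Since $2\partial_x\phi=s_{ij}/\sqrt{x(1-x)}$, the Lagrange conditions are (6). The numbers $m_i$, $m_j$, $s_{ij}$ and $1-x-y$ all have the same sign, which is therefore constant on each component. The average of $x+y$ over the edges of a component is at most $2/3$, so this sign is positive.

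*Uniqueness.* The Hessians of the two terms of $\phi$ have null directions $(x,y-1)$ and $(x-1,y)$. These are not parallel when $x+y<1$. So $\phi$ is strictly concave on the open triangle, and the maximiser is unique.

*Uniform bounds.* By (6), $m_i^2x(1-x)=m_j^2y(1-y)$. Also $y(1-y)-x(1-x)=(y-x)(1-x-y)$. Hence $m_i\ge m_j$ exactly when $x\le y$.

At a vertex maximising $m$, every edge has $x<1/2$ and some edge has $x\ge1/\Delta$. So $\max m\le J_+\sqrt{2\Delta}$. At a vertex minimising $m$, some edge has $y\le x\le1/3$, and hence $s_{ij}\ge1/3$. So $\min m\ge2J_-/3$.

Next take an edge minimising $\omega_{ij}=J_{ij}^2s_{ij}^2$. If $x>1/2$, another edge $ik$ has $w_{ik}\le(1-x)/2$, and then $\omega_{ik}<\omega_{ij}$. So $x,y\le1/2$. If $\max(x,y)\ge1/3$ then $\omega_{ij}\ge\frac29\min m^2$, and otherwise $\omega_{ij}\ge J_-^2/9$. Thus $\omega$ is bounded below on all edges, and (6) gives the remaining bounds.

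*Local convergence.* By compactness the marked graphs have subsequential local limits in law. Each is a unimodular marking of $T$ that satisfies (6) and the uniform bounds. Couple any two such markings $w,w'$, possibly with the same law, independently given $T$. By mass transport and (6),
$$\mathbb E\sum_{j\sim o}J_{oj}\big[\nabla\phi(w_{oj},w_{jo})-\nabla\phi(w'_{oj},w'_{jo})\big]\cdot\big(w_{oj}-w'_{oj},\,w_{jo}-w'_{jo}\big)$$
equals
$$\mathbb E\Big[(m_o-m_o')\sum_{j\sim o}(w_{oj}-w'_{oj})\Big]=0 .$$
Strict concavity forces $w=w'$. The limit is therefore unique and is a function of $T$. This function can be approximated in $L^1$ by functions of finite neighbourhoods, so convergence in probability follows from that of the unmarked graphs. ∎

## Appendix B. From the Resolvent to Large $p$

Let $\rho$ be a finite measure on $(0,a)$, and put
$$\Psi(z)=\int\frac{z\,\rho(\mathrm d\lambda)}{\lambda(\lambda+z)} .$$
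In our applications $\rho$ is the spectral measure of a finitely supported vector $f$. It has no atom at zero because the entries of $G(z)$ stay bounded, and $\Psi(z)=\langle f,(G(0)-G(z))f\rangle$. We need the following standard Tauberian facts.

**Lemma 8.** *(i) If $A^{-1}\sqrt z\le\Psi(z)\le A\sqrt z$ for $z\le z_0$, then $\int(1-\lambda/a)^p\,\mathrm d\rho\asymp p^{-3/2}$ for large $p$. The constants depend only on $A$, $z_0$ and $a$.*

*(ii) Suppose that along a sequence $p\to\infty$ we have $t_p\to t$ with $t_p\geq0$, and $\Psi(sa/p)/\sqrt{sa/p}\to\pi\varrho$ for each rational $s>0$. Then*
$$\Big(\frac pa\Big)^{3/2}\int\frac{\rho(\mathrm d\lambda)}{(1-\lambda/a)^{-p}+t_p}\to\varrho F(t).$$

For bounded $p$, the estimates in Theorems 2 and 4 follow instead from $(1-\|H\|/a)^p\le\hat C_{ii}\le1$.

**Proof.** Put $z=a/p$, and let $\tau$ be the image of $z^{-3/2}\rho$ under $\xi=\lambda/z$. Then
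$$\int\frac{s\,\tau(\mathrm d\xi)}{\xi(\xi+s)}=\frac{\Psi(sz)}{\sqrt z}. \tag{18}$$
Let $\tilde\tau=\tau/(\xi(1+\xi))$.

(i) By (18) with $s=1$, the mass of $\tilde\tau$ lies in $[1/A,A]$. This gives the upper bound, since $\xi(1+\xi)e^{-\xi}$ is bounded. Using (18) at $1/s$ and at $s$ shows that $(0,1/s]$ and $[s,\infty)$ each have $\tilde\tau$-mass at most $2A/\sqrt s$. For $s=64A^4$ the interval $[1/s,s]$ therefore has mass at least $1/(2A)$. This gives the lower bound.

(ii) The functions $(1+\xi)/(s+\xi)$, for rational $s>0$, span a dense subspace of the continuous functions on $[0,\infty]$. By (18), $\tilde\tau$ therefore converges weakly to $\varrho\,\xi^{-1/2}(1+\xi)^{-1}\mathrm d\xi$. The functions $\xi(1+\xi)/((1-\xi/p)^{-p}+t_p)$, set to zero for $\xi\ge p$, converge uniformly to $\xi(1+\xi)/(e^\xi+t)$. Integrating them against $\tilde\tau$ gives the claim. ∎
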